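\documentclass[final,1p,times,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newcommand{\KK}{\mathbb{K}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tup}[1]{\boldsymbol{#1}}
\newcommand{\MM}{\mathsf{M}}
\DeclareMathOperator{\rdeg}{rdeg}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A short proof of the deterministic $O(m^\omega)$ bound, $\omega>2$,\\
for the characteristic polynomial over a field}
\author{Claude}
\date{Autonomous unpublished manuscript}

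\begin{abstract}
This paper gives a short proof of a theorem of Neiger and Pernet: if
$m\times m$ matrices over a field can be multiplied in $O(m^\omega)$ field
operations, with $\omega>2$, then their characteristic polynomials can be
computed deterministically within the same bound. We observe that the kernel
recursion of Zhou, Labahn and Storjohann, run on a nonsingular polynomial
matrix, already finds its determinant. The proof consists of row operations and
one degree count, and takes for granted only fast Gaussian elimination and fast
polynomial multiplication. Under a standard growth assumption on the cost of
the latter, it also extends Neiger and Pernet's determinant bound from row
reduced matrices to all nonsingular univariate polynomial matrices.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Determinants, inverses and ranks have long been known to cost no more than a
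matrix product \cite{BunHop74,IbaMorHui82}. For the characteristic polynomial,
deterministic algorithms stayed a logarithmic factor above this cost from
Keller-Gehrig's work \cite{KelGeh85} until that of Neiger and Pernet
\cite{NeiPer21}. Their proof goes through shifted normal forms of polynomial
matrices. Recently Villard \cite{Villard26} found a shorter one, valid over
commutative rings, which combines block Krylov sequences with a homotopy in a
second variable. This paper gives a proof over fields that needs neither set of
tools.

Throughout, $\KK$ is an arbitrary field, and the characteristic polynomial of
$\mat{M}\in\KK^{m\times m}$ is $\det(x\mat{I}_m-\mat{M})$.

\begin{theorem}[{Neiger and Pernet \cite[Thm.\,1.1]{NeiPer21}}]
\label{thm:charpoly}
Suppose that a subroutine multiplies matrices in $\KK^{m\times m}$ in
$O(m^\omega)$ field operations, where $\omega>2$. Then there is a deterministic
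algorithm which finds the characteristic polynomial of any matrix in
$\KK^{m\times m}$ in $O(m^\omega)$ field operations.
\end{theorem}

\paragraph{Outline}
We first fix the cost model (Section~\ref{sec:framework}), review earlier
proofs (Section~\ref{sec:previous}), state an extension to polynomial matrices
(Section~\ref{sec:general}), and describe the method and its limits
(Sections~\ref{sec:approach} and~\ref{sec:perspectives}). The proof consists of
two lemmas in Section~\ref{sec:prelim} and one proposition in
Section~\ref{sec:det}.

\subsection{Framework for complexity bounds}
\label{sec:framework}

As in \cite{NeiPer21}, we count arithmetic operations and zero tests in $\KK$,
and the multiplication subroutine is a fixed black box. Since $\omega>2$, we
may also fix a real number $\theta$ with
\[
  1<\theta<\omega-1 .
\]
Only the following two classical facts are used without proof.

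\begin{description}
\item[\it Gaussian elimination.]
In $O(r^\omega)$ operations, any $r\times r$ matrix over $\KK$ can be written
as the product of a unit lower triangular matrix, a matrix whose nonzero rows
are linearly independent, and a permutation matrix \cite{IbaMorHui82}. The
first factor can be inverted at the same cost \cite{BunHop74}. Thus, given
$\mat{C}\in\KK^{r\times n}$ with $n\le r$, which we pad with zero columns, we
find in $O(r^\omega)$ operations a unit lower triangular $\mat{L}$ such that
the nonzero rows of $\mat{L}\mat{C}$ are linearly independent.

\item[\it Polynomial multiplication.]
Over any ring, commutative or not, polynomials of degree at most $d$ can be
multiplied in $O(d\log d\log\log d)$ ring operations \cite{CanKal91}. Taking
the ring $\KK^{n\times n}$, two matrices in $\KK[x]^{n\times n}$ of degree at
most $d$, where $d\ge1$, can be multiplied in $O(n^\omega d^\theta)$ operations
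in $\KK$.
\end{description}

\subsection{Previous work}
\label{sec:previous}

Keller-Gehrig \cite{KelGeh85} obtained $O(m^\omega\log m)$ in general and
$O(m^\omega)$ for generic matrices. Pernet and Storjohann \cite{PerSto07}
reached $O(m^\omega)$ with a Las Vegas algorithm over large enough fields. The
two proofs of Theorem~\ref{thm:charpoly} mentioned above proceed as follows.

\begin{description}
\item[\it Block triangularization.]
The determinant algorithms in \cite{ZhoLab14,LaNeZh17} split a polynomial
matrix into two blocks of columns $[\mat{A}_1\;\;\mat{A}_2]$. They compute a
left kernel basis $\mat{K}$ of $\mat{A}_1$ by the algorithm of Zhou, Labahn and
Storjohann \cite{ZhLaSt12}, as well as a row basis $\mat{R}$ of $\mat{A}_1$,
and they recurse on $\mat{R}$ and $\mat{K}\mat{A}_2$. Computing $\mat{R}$ brings
a factor logarithmic in $m$. Neiger and Pernet \cite{NeiPer21} avoid $\mat{R}$
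by making three recursive calls on row reduced matrices. To keep the matrices
in this form, they design conversions to shifted weak Popov and shifted Popov
forms \cite[Secs.\,4 and 5]{NeiPer21}, which they use in addition to the kernel
algorithm.

\item[\it Block Krylov sequences with a homotopy.]
Building on \cite{KaVi05}, Villard \cite{Villard26} introduces a parameter $t$
and a matrix $\mat{L}(t)$ which encodes the input and is a cyclic permutation
at $t=0$. Suitable nested projections of the powers of $\mat{L}(t)$ have
invertible block Hankel matrices. For each block size, he finds a truncated
matrix generating polynomial by lifting in $t$, extends the sequence by Newton
iteration, and halves the block size. Realization theory relates the generating
polynomials to the characteristic polynomial. This is the simplest earlier
proof that we know.
\end{description}

\subsection{A more general result: determinant of nonsingular polynomial matrices}
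\label{sec:general}

Our algorithm uses no property of $x\mat{I}_m-\mat{M}$ other than its
nonsingularity and its row degrees. To state its cost precisely for larger
degrees, let $\MM(d)\ge d$ be defined for $d=1,2,4,\ldots$, and such that
matrices in $\KK[x]^{n\times n}$ of degree at most $d$ can be multiplied in
$O(n^\omega\MM(d))$ operations. Set $\MM'(1)=\MM(1)$ and
$\MM'(2d)=2\MM'(d)+\MM(2d)$, and consider the assumption
\[
  \mathcal{H}:\quad
  \text{for some $\theta\in(1,\omega-1)$,}\quad
  \MM(hd)\in O(h^\theta\MM(d))\quad\text{uniformly in $h,d\in\{1,2,4,\ldots\}$.}
\]

\begin{theorem}
\label{thm:det}
Assume $\mathcal{H}$, so that $\omega>2$. Let $\mat{A}\in\KK[x]^{m\times m}$ be
nonsingular, let $D$ be the sum of the degrees of its rows, and let $d\ge1$ be
the least power of two greater than $D/m$. Then $\det(\mat{A})$ can be computed
deterministically in $O(m^\omega\MM'(d))$ operations in $\KK$.
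\end{theorem}

This contains \cite[Thm.\,1.2]{NeiPer21}, which requires $\mat{A}$ to be row
reduced. Indeed the hypotheses on $\MM$ made there imply $\mathcal{H}$, and
under them replacing $D/m$ by $d\le\max(1,2D/m)$ changes the bound by a
constant factor only. The proof of Theorem~\ref{thm:charpoly} does not use this
subsection.

\subsection{Approach, and existing tools}
\label{sec:approach}

Take a matrix of rank $n$ with $n$ columns, whose row degrees add up to less
than $nd$. Row operations make it divisible by $x^d$ while adding at most $nd$
to this sum. The rows of degree less than $d$ are then zero, so fewer than $2n$
rows remain. We divide these by $x^d$ and eliminate recursively the left half
of the columns, then the right half.

This recursion is the kernel algorithm of \cite{ZhLaSt12}, which is the closest
earlier work; our bound on the output degrees is a form of
\cite[Thm.\,3.4]{ZhLaSt12}. A variant in \cite{LaNeVuZh22}, which selects the
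zero rows by the same degree test as here, also returns the rank profile. The
row operations are those of the approximant basis algorithms in
\cite{BecLab94,GiJeVi03}.

What appears to be new is the observation that \emph{this recursion computes
the determinant}. When $n=1$ a single row remains, and its entry is a pivot of
the elimination. Every transformation applied on the way has a known
determinant $\pm x^e$. So the determinant of a square input is the product of
the pivots, times a known sign and power of $x$.

The algorithm is therefore, in substance, one of the subroutines of
\cite{NeiPer21}, and everything built around that subroutine can be dropped. We
need no reduced or Popov forms, and we never have to show that a matrix is a
basis of a module or has minimal degrees. This makes the subroutine itself
short enough to be proved here in full. In comparison with \cite{Villard26},
Lemma~\ref{lem:approx} plays the part of the Hankel solver, and there is no
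second variable, choice of projections, realization theory or series
inversion. In exchange we carry one list of degree bounds.

\subsection{Perspectives}
\label{sec:perspectives}

Our algorithm divides and tests for zero, so it does not recover Villard's
theorem over rings. Like both earlier proofs, it relies on fast polynomial
multiplication. The question in \cite[Sec.\,1.6]{NeiPer21} of whether linear
algebra alone suffices is not settled here.

\section{Preliminaries on polynomial matrices}
\label{sec:prelim}

\subsection{Notation}

All tuples have nonnegative integer entries. For a tuple $\tup{s}$, we write
$|\tup{s}|$ for its sum, $\tup{s}_I$ for its subtuple indexed by $I$, and
$\tup{s}+d$ for the result of adding $d$ to each entry. The rows of $\mat{A}$
indexed by $I$ form the matrix $\mat{A}_I$. Empty tuples and matrices with no
rows are allowed, and $\deg(0)=-\infty$.

For a matrix $\mat{A}=(a_{ij})$ over $\KK[x]$, the notation
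\[
  \rdeg_{\tup{s}}(\mat{A})\le\tup{t}
  \qquad\text{means}\qquad
  \deg(a_{ij})+s_j\le t_i\ \text{ for all } i,j .
\]
We omit $\tup{s}$ when it is zero. This relation implies
$\rdeg(\mat{A})\le\tup{t}$ and $\rdeg_{\tup{s}+d}(\mat{A})\le\tup{t}+d$. Adding
inequalities shows that
\begin{equation}
\label{eq:compose}
  \rdeg_{\tup{s}}(\mat{A})\le\tup{t}
  \ \text{ and }\
  \rdeg_{\tup{t}}(\mat{B})\le\tup{u}
  \quad\Longrightarrow\quad
  \rdeg_{\tup{s}}(\mat{B}\mat{A})\le\tup{u}.
\end{equation}

\subsection{Basic subroutines and their complexity}

\paragraph{Unbalanced multiplication}
The following products are handled in \cite[Sec.\,3.6]{ZhLaSt12} by splitting
them into logarithmically many smaller ones. Applying partial linearization
\cite{Storjohann06} twice leaves a single product.

\begin{lemma}
\label{lem:product}
Let $n,d$ be positive integers. Let $\mat{A}$ and $\mat{B}$ have at most $4n$
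rows and columns, with $\rdeg(\mat{A})\le\tup{s}$,
$\rdeg_{\tup{s}}(\mat{B})\le\tup{t}$, and $|\tup{s}|,|\tup{t}|\le2nd$. Then
$\mat{B}\mat{A}$ can be computed in $O(n^\omega d^\theta)$ operations.
\end{lemma}
\begin{proof}
Let $\mat{E}(\tup{s})$ be block diagonal, its $i$th block being the row
$[1\;\;x^d\;\cdots\;x^{d\lfloor s_i/d\rfloor}]$. It has at most $6n$ columns,
and $\rdeg(\mat{E}(\tup{s}))\le\tup{s}$. Cutting the rows of $\mat{A}$ into
slices of $d$ coefficients gives $\mat{A}=\mat{E}(\tup{s})\bar{\mat{A}}$ with
$\deg(\bar{\mat{A}})<d$. The matrix $\mat{B}\mat{E}(\tup{s})$ is obtained
without arithmetic, and $\rdeg(\mat{B}\mat{E}(\tup{s}))\le\tup{t}$ by
\eqref{eq:compose}. Cutting its rows gives
$\mat{B}\mat{E}(\tup{s})=\mat{E}(\tup{t})\bar{\mat{B}}$ with
$\deg(\bar{\mat{B}})<d$. Hence
$\mat{B}\mat{A}=\mat{E}(\tup{t})(\bar{\mat{B}}\bar{\mat{A}})$ costs one product
in dimension $6n$ and degree less than $d$, and $O(n^2d)$ additions.
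\end{proof}

\paragraph{Approximants}
The next lemma is the algorithm \textsc{PM-Basis} of \cite{GiJeVi03}, which
refines \cite{BecLab94}. We prove the few properties of it that we need.

\begin{lemma}
\label{lem:approx}
Let $\mat{F}\in\KK[x]^{r\times n}$ with $n\le r\le4n$, let $\tup{s}$ be a tuple
of length $r$, and let $d$ be a power of two. In $O(n^\omega d^\theta)$
operations one can compute a tuple $\tup{u}$ and a matrix
$\mat{P}\in\KK[x]^{r\times r}$ of degree at most $d$ such that
\[
  \mat{P}\mat{F}\equiv\mat{0}\bmod x^d,\qquad
  \rdeg_{\tup{s}}(\mat{P})\le\tup{u},\qquad
  \det(\mat{P})=x^e\ \text{ where }\ e=|\tup{u}|-|\tup{s}|\le nd .
\]
\end{lemma}
\begin{proof}
Let $d=1$. We may assume that $\tup{s}$ is nondecreasing, since reordering the
rows of $\mat{F}$ only conjugates $\mat{P}$ by a permutation. Find a unit lower
triangular $\mat{L}$ such that the nonzero rows of $\mat{L}\mat{F}(0)$ are
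independent; there are at most $n$ of them. Set $\delta_i=1$ if row $i$ is
nonzero and $\delta_i=0$ otherwise. Then
$\mat{P}=\diag(x^{\delta_1},\ldots,x^{\delta_r})\mat{L}$ and
$u_i=s_i+\delta_i$ have the stated properties, the degree bound holding because
$s_j\le s_i$ for $j\le i$. The cost is $O(n^\omega)$.

For $d>1$, compute $(\mat{P}_1,\tup{u}_1)$ from $(\mat{F},\tup{s},d/2)$, then
$(\mat{P}_2,\tup{u})$ from
$(x^{-d/2}\mat{P}_1\mat{F}\bmod x^{d/2},\tup{u}_1,d/2)$, and set
$\mat{P}=\mat{P}_2\mat{P}_1$. The properties follow from \eqref{eq:compose} and
the multiplicativity of the determinant. Only $\mat{F}\bmod x^d$ is used, so
the two products cost $O(n^\omega d^\theta)$. As $\theta>1$, this also bounds
the cost of the whole recursion.
\end{proof}

\section{Determinant algorithm for nonsingular matrices}
\label{sec:det}

\subsection{Algorithm and correctness}

Recursive calls receive rectangular matrices, for which we ask for the
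following output.

\begin{definition}
\label{def:eliminates}
Let $\mat{F}\in\KK[x]^{r\times n}$ have rank $n$. A pair
$(\Delta,\mat{K})\in\KK[x]\times\KK[x]^{(r-n)\times r}$ \emph{eliminates}
$\mat{F}$ if $\mat{K}$ consists of the last $r-n$ rows of some
$\mat{U}\in\KK(x)^{r\times r}$ such that
\[
  \det(\mat{U})=1,\qquad
  \mat{U}\mat{F}=\begin{bmatrix}\mat{T}\\ \mat{0}\end{bmatrix}
  \ \text{ with }\ \mat{T}\in\KK(x)^{n\times n},\qquad
  \det(\mat{T})=\Delta .
\]
\end{definition}

In this situation $\Delta\ne0$, and $\Delta=\det(\mat{F})$ if $\mat{F}$ is
square. The matrices $\mat{U}$ and $\mat{T}$ appear only in the proof.

\begin{algorithm}[ht]
\caption{\textsc{Eliminate}$(\mat{F},\tup{s},d)$}
\label{algo:eliminate}
\begin{algorithmic}[1]
\Require $\mat{F}\in\KK[x]^{r\times n}$ of rank $n$ with $r\le4n$, and
  $\tup{s}$ with $\rdeg(\mat{F})\le\tup{s}$ and $|\tup{s}|<nd$, where $n$ and
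  $d$ are powers of two.
\Ensure $(\Delta,\mat{K},\tup{t})$ such that $(\Delta,\mat{K})$ eliminates
  $\mat{F}$, $\rdeg_{\tup{s}}(\mat{K})\le\tup{t}$, and
  $|\tup{t}|+\deg(\Delta)\le|\tup{s}|$.
\State $(\mat{P},\tup{u})\gets$ Lemma~\ref{lem:approx} applied to
  $(\mat{F},\tup{s},d)$;\quad $e\gets|\tup{u}|-|\tup{s}|$
\State $I\gets\{i\mid u_i\ge d\}$;\quad $J\gets\{i\mid u_i<d\}$;\quad
  $\varepsilon\gets$ sign of the permutation listing $I$, then $J$
\State $\mat{G}\gets x^{-d}\,\mat{P}_I\mat{F}$;\quad $\tup{v}\gets\tup{u}_I-d$
\If{$n=1$}
  \State $(\Delta',\mat{K}',\tup{t}')\gets$ (the only entry of $\mat{G}$, the
    $0\times1$ matrix, the empty tuple)
\Else
  \State write $\mat{G}=[\mat{G}_1\;\;\mat{G}_2]$, with $n/2$ columns in each block
  \State $(\Delta_1,\mat{K}_1,\tup{t}_1)\gets
    \textsc{Eliminate}(\mat{G}_1,\tup{v},2d)$
  \State $(\Delta_2,\mat{K}_2,\tup{t}_2)\gets
    \textsc{Eliminate}(\mat{K}_1\mat{G}_2,\tup{t}_1,2d)$
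  \State $(\Delta',\mat{K}',\tup{t}')\gets
    (\Delta_1\Delta_2,\ \mat{K}_2\mat{K}_1,\ \tup{t}_2)$
\EndIf
\State \Return $\Delta=\varepsilon x^{nd-e}\Delta'$,\quad
  $\mat{K}=\begin{bmatrix}\mat{K}'\mat{P}_I\\ \mat{P}_J\end{bmatrix}$,\quad
  $\tup{t}=(\tup{t}'+d,\ \tup{u}_J)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{pro:eliminate}
Algorithm~\ref{algo:eliminate} is correct and, for fixed $1<\theta<\omega-1$,
performs $O(n^\omega d^\theta)$ operations in $\KK$.
\end{proposition}

\begin{proof}[Proof of correctness]
We use induction on $n$.

\emph{Step 1: the size of $\mat{G}$.}
The matrix $\mat{P}\mat{F}$ is divisible by $x^d$, and
$\rdeg(\mat{P}\mat{F})\le\tup{u}$ by \eqref{eq:compose}. Hence
$\mat{P}_J\mat{F}=\mat{0}$, and $\mat{G}$ is a polynomial matrix with
$\rdeg(\mat{G})\le\tup{v}$. It has rank $n$ since $\mat{P}$ is nonsingular. Its
number of rows $\rho=\#I$ satisfies $\rho d\le|\tup{u}|=|\tup{s}|+e<2nd$, so
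\[
  n\le\rho<2n .
\]
The equality $|\tup{v}|+\rho d+|\tup{u}_J|=|\tup{s}|+e$ can be written
\begin{equation}
\label{eq:count}
  |\tup{v}|+(\rho-n)d+|\tup{u}_J|+(nd-e)=|\tup{s}| .
\end{equation}
The four terms on the left are nonnegative, so $|\tup{v}|\le|\tup{s}|<nd$.

\emph{Step 2: $(\Delta',\mat{K}',\tup{t}')$ meets the output specification for
$(\mat{G},\tup{v})$.}
If $n=1$ then $\rho=1$, so $\mat{G}=[\Delta']$ with
$\deg(\Delta')\le|\tup{v}|$. The claim holds with $\mat{U}'=[1]$ and
$\mat{T}'=\mat{G}$ in Definition~\ref{def:eliminates}.

Let $n>1$. The first recursive call is valid, because $\mat{G}_1$ has rank
$n/2$, $\rho<4(n/2)$, and $|\tup{v}|<(n/2)(2d)$. With $\mat{U}_1,\mat{T}_1$ as
in Definition~\ref{def:eliminates},
\[
  \mat{U}_1\mat{G}=
  \begin{bmatrix}\mat{T}_1&*\\ \mat{0}&\mat{K}_1\mat{G}_2\end{bmatrix}.
\]
This matrix has rank $n$, so $\mat{K}_1\mat{G}_2$ has rank $n/2$. Moreover
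$\rdeg(\mat{K}_1\mat{G}_2)\le\tup{t}_1$ by \eqref{eq:compose}, and
$|\tup{t}_1|\le|\tup{v}|$. The second call is thus valid too, and provides
$\mat{U}_2,\mat{T}_2$. The matrix
$\mat{U}'=\diag(\mat{I}_{n/2},\mat{U}_2)\,\mat{U}_1$ has determinant $1$, its
last $\rho-n$ rows form $\mat{K}_2\mat{K}_1=\mat{K}'$, and
\[
  \mat{U}'\mat{G}=\begin{bmatrix}\mat{T}'\\ \mat{0}\end{bmatrix},
  \qquad\text{where}\quad
  \mat{T}'=\begin{bmatrix}\mat{T}_1&*\\ \mat{0}&\mat{T}_2\end{bmatrix}
  \quad\text{has determinant }\Delta_1\Delta_2=\Delta' .
\]
Finally $\rdeg_{\tup{v}}(\mat{K}')\le\tup{t}'$ by \eqref{eq:compose}, and
$|\tup{t}'|+\deg(\Delta')\le|\tup{t}_1|+\deg(\Delta_1)\le|\tup{v}|$.

\emph{Step 3: from $\mat{G}$ back to $\mat{F}$.}
The matrix
\[
  \mat{V}=\begin{bmatrix}\mat{U}'\mat{P}_I\\ \mat{P}_J\end{bmatrix}
  \qquad\text{satisfies}\qquad
  \det(\mat{V})=\varepsilon x^e
  \quad\text{and}\quad
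  \mat{V}\mat{F}=\begin{bmatrix}x^d\,\mat{T}'\\ \mat{0}\end{bmatrix},
\]
and its last $r-n$ rows form $\mat{K}$. Dividing its first row by
$\varepsilon x^e$ gives a matrix $\mat{U}$ as in
Definition~\ref{def:eliminates}, with
$\det(\mat{T})=\varepsilon x^{nd-e}\Delta'=\Delta$. This is a polynomial since
$e\le nd$, so $(\Delta,\mat{K})$ eliminates $\mat{F}$. Since
$\tup{u}_I=\tup{v}+d$, we have $\rdeg_{\tup{u}_I}(\mat{K}')\le\tup{t}'+d$, and
\eqref{eq:compose} gives $\rdeg_{\tup{s}}(\mat{K})\le\tup{t}$. Lastly, by
Step~2 and \eqref{eq:count},
\[
  |\tup{t}|+\deg(\Delta)
  =\bigl(|\tup{t}'|+\deg(\Delta')\bigr)+(\rho-n)d+|\tup{u}_J|+(nd-e)
  \le|\tup{s}| . \qedhere
\]
\end{proof}

\subsection{Complexity analysis}

Apart from its recursive calls, the algorithm applies Lemma~\ref{lem:approx}
once and computes at most five products. Lemma~\ref{lem:product} covers
\[
  \mat{P}_I\mat{F},\qquad \mat{K}_1\mat{G}_2,\qquad
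  \mat{K}_2\mat{K}_1,\qquad \mat{K}'\mat{P}_I,
\]
with the respective pairs of tuples $(\tup{s},\tup{u}_I)$,
$(\tup{v},\tup{t}_1)$, $(\tup{t}_1,\tup{t}_2)$ and $(\tup{u}_I,\tup{t}'+d)$. By
the proof above, each of these tuples has sum less than $2nd$. The fifth
product $\Delta_1\Delta_2$ has degree less than $nd$ and costs
$O((nd)^\theta)$. All this amounts to $O(n^\omega d^\theta)$ operations.

At depth $j$ of the recursion there are $2^j$ calls, with parameters
$(n/2^j,2^jd)$. Up to a constant factor, the total cost is therefore at most
\begin{equation}
\label{eq:sum}
  \sum_{j\ge0}2^j\,(n/2^j)^\omega\,(2^jd)^\theta
  \;=\;n^\omega d^\theta\sum_{j\ge0}2^{-j(\omega-1-\theta)} .
\end{equation}
The series converges because $\theta<\omega-1$. This completes the proof of
Proposition~\ref{pro:eliminate}.

\begin{proof}[Proof of Theorem~\ref{thm:charpoly}]
Let $n$ be the power of two with $m\le n<2m$. The matrix
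$\mat{F}=\diag(x\mat{I}_m-\mat{M},\mat{I}_{n-m})$ is nonsingular, and the tuple
$\tup{s}$ of its row degrees has sum $m<2n$. Hence
$\textsc{Eliminate}(\mat{F},\tup{s},2)$ returns
$\Delta=\det(\mat{F})=\det(x\mat{I}_m-\mat{M})$, in $O(m^\omega)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
With the same $n$, let $\mat{F}=\diag(\mat{A},\mat{I}_{n-m})$ and let $\tup{s}$
list its row degrees. As $|\tup{s}|=D<nd$, the call
$\textsc{Eliminate}(\mat{F},\tup{s},d)$ returns $\det(\mat{A})$. We count its
operations again, in terms of $\MM$. Lemma~\ref{lem:product} costs
$O(n^\omega\MM(d))$, and the recursion in Lemma~\ref{lem:approx} costs
$O(n^\omega\MM'(d))$ by definition of $\MM'$. With $\theta$ taken from
$\mathcal{H}$, the product $\Delta_1\Delta_2$ costs
$O(\MM(nd))\subseteq O(n^\theta\MM(d))$. A call at depth $j$ thus spends
$O((n/2^j)^\omega\MM'(2^jd))$ operations outside its recursive calls. By
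$\mathcal{H}$ and $\theta>1$,
\[
  \MM'(2^jd)=2^j\MM'(d)+\sum_{i=1}^{j}2^{j-i}\MM(2^id)
  \;\in\;O\bigl(2^{j\theta}\MM'(d)\bigr).
\]
Summing as in \eqref{eq:sum} gives $O(m^\omega\MM'(d))$.
\end{proof}

\end{document}
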